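# An Elementary Proof of the Risk Bound for Personalized Dose Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates an individualized dose rule by minimizing a nonconvex weighted loss over a Gaussian reproducing kernel Hilbert space. Chen, Zeng and Kosorok (2016) bounded the value lost by this estimator, using an oracle inequality for support vector machines, an entropy number estimate and two approximation theorems. In this paper, we give a short direct proof of their bound. Taylor's formula reduces the problem to finitely many dose rules, and Bernstein's inequality controls these. No chaining, symmetrization, peeling or concentration inequality for suprema is needed. The proof allows an unpenalized intercept and optimal doses at the ends of the safe range, and it assumes no smoothness of the surrogate risk minimizer.

**Keywords:** Bernstein's Inequality; Besov Space; Gaussian Kernel; Individualized Dose Rule; Risk Bound

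## 1 Introduction

The best dose of a drug often depends on the patient. An individualized dose rule (IDR) assigns a dose from the patient's covariates, and its value is the mean outcome when everyone is treated by the rule. Chen, Zeng and Kosorok (2016), hereafter CZK, estimated the best IDR by adapting the outcome weighted learning (O-learning) of Zhao et al. (2012) to continuous doses. Their main result, Theorem 2, bounds the difference between the optimal value and the value of the estimated rule.

The proof in CZK rests on four external theorems. The first is an oracle inequality (Steinwart and Christmann, 2008, Theorem 7.23), which depends on Talagrand's inequality, peeling, symmetrization and chaining. The second bounds entropy numbers of Gaussian kernels (Theorem 7.34 of the same book). The other two concern approximation by Gaussian convolutions (Eberts and Steinwart, 2013, Theorems 2.2 and 2.3). This is the only earlier proof of the theorem that we know.

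There is a good deal of related work, beginning with the published discussion of CZK (for example, Fan and Yuan, 2016; Luedtke and van der Laan, 2016). Kallus and Zhou (2018) bounded the regret of kernel-smoothed policy learning by a Rademacher complexity. Ai, Fang and Xie (2024) obtained sharper bounds for sieves of finite VC dimension, using Talagrand's inequality and the small second moment of the smoothed reward. Chen, Li and Yu (2022) gave a bound of CZK's type for dose intervals, and Wang (2026) treated general losses for binary treatments.

In this paper, we show that a single union bound is enough. Whenever CZK's bound is not trivial, the norm of the estimator and the accuracy to which it must be approximated are both controlled by fixed powers of the penalty parameter. Functions in a Gaussian kernel space have derivatives of every order, so Taylor polynomials of a fixed high degree reach that accuracy at little cost. The tools are classical. Counting smooth functions by rounded Taylor coefficients is due to Kolmogorov and Tikhomirov (1961), and van der Vaart and van Zanten (2009) applied it to Gaussian kernels. Combining a finite net with Bernstein's inequality is standard (Cucker and Smale, 2002). Like CZK, we use the approximating function of Eberts and Steinwart (2013), and our variance bound is the one stressed by Ai, Fang and Xie (2024). Our contribution is to show that these tools give the whole bound, for all values of the tuning parameters.

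Section 2 describes the estimator. Section 3 states the conditions and results, and Section 4 is a short discussion. Appendix A shows that a tail condition left implicit in CZK cannot be omitted. Appendix B, which does not use Appendix A, proves the main theorem.

## 2 Method

### 2.1 Dose rules and their values

We observe $n$ independent copies of $(X,A,R)$. Here $X\in\mathbb R^d$ is the covariate vector, $R\ge0$ is the reward, and the dose $A\in[0,1]$ has a known positive conditional density $p(a\mid X)$. Put
$$W=R/p(A\mid X),\qquad Q(x,a)=E(R\mid X=x,A=a).$$
A recommendation outside $[0,1]$ is replaced by the nearest safe dose. Accordingly, $Q(x,a)=Q(x,0)$ for $a<0$ and $Q(x,a)=Q(x,1)$ for $a>1$. The value of a rule $f$ is $\mathcal V(f)=E\,Q(X,f(X))$, and $f_{opt}$ is a maximizer with $f_{opt}(X)\in[0,1]$. We write $P_n$ for the sample mean and $P$ for the mean over a new observation.

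### 2.2 The O-learning estimator

Let $\lambda,\gamma,\phi>0$ be tuning parameters, which may depend on $n$. Let $H_\gamma$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space of $K(x,x')=\exp(-|x-x'|^2/\gamma^2)$. The estimator $\hat f_n$ is any minimizer of
$$P_n\Big[\frac{W}{2\phi}\min\Big(\frac{|A-f(X)|}{\phi},1\Big)\Big]+\lambda\|f\|^2 .$$
The minimum may be taken over $H_\gamma$, or over all $f=h+b$ with $h\in H_\gamma$, $b\in\mathbb R$ and penalty $\lambda\|h\|^2$. We cover both versions.

Let $k(t)=\phi^{-1}(1-|t|/\phi)_+$ be the triangular density on $[-\phi,\phi]$, and let $Z_f=W\,k(A-f(X))$. Then
$$\hat f_n\ \text{ maximizes }\ P_nZ_f-2\lambda\|f\|^2. \tag{1}$$
The mean of $Z_f$ is the surrogate value
$$\mathcal V_\phi(f)=PZ_f=E\int_0^1Q(X,a)\,k(a-f(X))\,da. \tag{2}$$

### 2.3 Two properties of the Gaussian kernel

Let $\psi_\sigma$ be the $N(0,\sigma^2I_d)$ density and let $G=(\pi\gamma^2)^{d/4}\psi_{\gamma/2}$. Then $K(x,x')=\int G(x-y)G(x'-y)\,dy$. By the feature map description of a kernel space, $H_\gamma$ consists of the functions $h=G*u$ with $u\in L_2(\mathbb R^d)$, and $\|h\|$ is the least possible $\|u\|_2$. Hence, for every multi-index $\nu$, every $g\in L_2(\mathbb R^d)$ and every $\sigma\ge\gamma$,
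$$\|\partial^\nu h\|_\infty\le C_\nu\gamma^{-|\nu|}\|h\|,\qquad \|\psi_\sigma*g\|\le\gamma^{-d/2}\|g\|_2, \tag{3}$$
with $C_0=1$. The first bound is the Cauchy–Schwarz inequality, because $\|\partial^\nu G\|_2=C_\nu\gamma^{-|\nu|}$ by scaling. For the second, take $u=(\pi\gamma^2)^{-d/4}\psi_{\sqrt{\sigma^2-\gamma^2/4}}*g$ and recall that convolution with a density does not increase the $L_2$ norm.

## 3 Theoretical Results

Write $\Delta_v^rf(x)=\sum_{j=0}^r(-1)^j\binom rj f(x+jv)$. As in CZK, the hypothesis $f_{opt}\in B^\alpha_{1,\infty}(\mathbb R^d)$ means that $f_{opt}$ is bounded and that, for some integer $r\ge1$ and some constant $C$,
$$\|\Delta_v^rf_{opt}\|_{L_1(\mathbb R^d)}\le C|v|^\alpha\quad\text{for all }v\in\mathbb R^d. \tag{4}$$
Several standing conditions enter CZK's proof without being listed in their theorem. We use them in the following form.

**(C1)** $R\le B$ and $W\le B$ for a constant $B\ge1$.

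**(C2)** $|Q(x,a)-Q(x,a')|\le L|a-a'|$ for all $x,a,a'$.

**(C3)** $X$ has a bounded density. If $X$ is unbounded, then also $f_{opt}\in L_2(\mathbb R^d)$ and $P(|X|>t)=O(t^{-2d})$.

Condition (C1) appears in Section 2.1 and Appendix B of CZK. Condition (C2) follows from the hypothesis of their Theorem 1, on which their proof relies. The parts of (C3) arise as follows.

- A bounded density is what Theorem 2.2 of Eberts and Steinwart (2013) requires to give a bound in terms of (4).
- CZK assume that the function they approximate is square integrable. For $f_{opt}$ this is automatic under the usual definition of $B^\alpha_{1,\infty}$, which includes integrability.
- CZK state their bound for every $\tau>0$ and $d/(d+\tau)<p<1$. That range comes from Theorem 7.34 of Steinwart and Christmann (2008), which requires a tail of order $t^{-\tau}$. We require this only for the exponent $2d$.

CZK also assume that the minimizer of the surrogate risk lies in the Besov space. We do not need that assumption.

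We first compare the surrogate value with the true value. Since the triangular density loses mass near the ends of the dose range, we move the optimal rule slightly inward and set
$$f^\circ=\phi+(1-2\phi)f_{opt}.$$

**Theorem 1.** *Assume (C1), (C2) and $\phi\le1/2$. For every measurable $f$,*
$$\mathcal V(f_{opt})-2L\phi-\frac{2B}{\phi}E|f(X)-f^\circ(X)|\ \le\ \mathcal V_\phi(f)\ \le\ \mathcal V(f)+L\phi .$$

*Proof.* Extending the integral in (2) to $\mathbb R$ can only increase it. The extended integral averages $Q(X,\cdot)$ over doses within $\phi$ of $f(X)$, so (C2) gives the upper bound.

The density $k(\cdot-f^\circ(X))$ is supported inside $[0,1]$ and within $2\phi$ of $f_{opt}(X)$. Thus $\mathcal V_\phi(f^\circ)\ge\mathcal V(f_{opt})-2L\phi$. The lower bound now follows from (2), since $0\le Q\le B$ and
$$\int|k(a-t)-k(a-t')|\,da\le|t-t'|\int|k'|=2|t-t'|/\phi.\qquad\square$$

The main result is Theorem 2 of CZK. We obtain it for all $p\in(0,1)$, and with $2e^{-\tau}$ in place of $3e^{-\tau}$.

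**Theorem 2.** *Assume (C1)–(C3) and $f_{opt}\in B^\alpha_{1,\infty}(\mathbb R^d)$ with $\alpha>0$. Let $\varepsilon>0$, $0<p<1$ and $\tau>0$. With probability at least $1-2e^{-\tau}$,*
$$\mathcal V(f_{opt})-\mathcal V(\hat f_n)\le c_1\Big[\frac1{\gamma^{(1-p)(1+\varepsilon)d}\lambda^p\phi^2n}\Big]^{\frac1{2-p}}+c_2\frac{\tau^{1/2}}{\phi n^{1/2}}+c_3\frac{\tau}{\phi n}+c_4\frac{\lambda}{\gamma^d}+c_5\frac{\gamma^\alpha}{\phi^2}+c_6\phi, \tag{5}$$
*where $c_1,\dots,c_6$ do not depend on $n,\tau,\lambda,\gamma$ or $\phi$.*

Appendix B derives (5) from a sharper inequality. Put $q=1$ if $X$ is bounded and $q=2$ otherwise. For every fixed $s>0$, with probability at least $1-2e^{-\tau}$,
$$\mathcal V(f_{opt})-\mathcal V(\hat f_n)\le C_s\Big(S+\frac{\lambda}{\gamma^d}+\frac{\gamma^\alpha}{\phi}+\phi\Big),\qquad S^2=\frac{\gamma^{-d}\lambda^{-s}+\tau}{n\phi^q}. \tag{6}$$
The four terms come from sampling, penalization, smoothing in the covariates and smoothing in the dose. To balance them, fix $0<\kappa<1/(2+q+2d/\alpha)$ and take
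$$\phi=n^{-\kappa},\qquad\gamma=\phi^{2/\alpha},\qquad\lambda=\phi\gamma^d .$$
For small $s$ and fixed $\tau$ we have $S=O(\phi)$, so
$$\mathcal V(f_{opt})-\mathcal V(\hat f_n)=O_p(n^{-\kappa}).$$
The choice $\kappa=1/(4+3d/\alpha)$ is always allowed, and it gives the rate announced by CZK. Our tuning differs from theirs, under which $\lambda/\gamma^d$ is of larger order than that rate.

## 4 Discussion

The oracle inequality used by CZK is designed to exploit a relation between the variance and the mean of the excess loss. Theorem 2 assumes no such relation, so localization can be dispensed with. Chaining is also unnecessary, since one net that is fine enough for all purposes costs only the factor $\lambda^{-s}$ in (6).

Like CZK's theorem, our results concern a global optimizer of (1), which the difference of convex functions algorithm need not find. We do not claim that the rates are optimal. Appendix A shows that some tail condition is necessary, but we have not determined how far the exponent $2d$ can be lowered, for instance when $p$ is restricted to be near one.

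## References

Ai C, Fang Y, Xie H. Data-Driven Policy Learning for Continuous Treatments. arXiv:2402.02535. 2024.

Chen G, Li X, Yu M. Policy Learning for Optimal Individualized Dose Intervals. Proceedings of AISTATS, PMLR 151. 2022.

Chen G, Zeng D, Kosorok MR. Personalized Dose Finding Using Outcome Weighted Learning. Journal of the American Statistical Association. 2016; 111:1509–1521.

Cucker F, Smale S. On the Mathematical Foundations of Learning. Bulletin of the American Mathematical Society. 2002; 39:1–49.

Eberts M, Steinwart I. Optimal Regression Rates for SVMs Using Gaussian Kernels. Electronic Journal of Statistics. 2013; 7:1–42.

Fan J, Yuan M. Comment. Journal of the American Statistical Association. 2016; 111:1524–1525.

Kallus N, Zhou A. Policy Evaluation and Optimization with Continuous Treatments. arXiv:1802.06037. 2018.

Kolmogorov AN, Tikhomirov VM. ε-Entropy and ε-Capacity of Sets in Functional Spaces. American Mathematical Society Translations, Series 2. 1961; 17:277–364.

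Luedtke AR, van der Laan MJ. Comment. Journal of the American Statistical Association. 2016; 111(516).

Steinwart I, Christmann A. Support Vector Machines. Springer; 2008.

van der Vaart AW, van Zanten JH. Adaptive Bayesian Estimation Using a Gaussian Random Field with Inverse Gamma Bandwidth. The Annals of Statistics. 2009; 37:2655–2675.

Wang Z. A General Theory of Outcome Weighted Learning for Individualized Treatment Rules. arXiv:2603.10204. 2026.

Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating Individualized Treatment Rules Using Outcome Weighted Learning. Journal of the American Statistical Association. 2012; 107:1106–1118.

# APPENDIX

## A Failure of the bound without a tail condition

**Lemma 1.** *If the tail condition is deleted from (C3), then (5) can fail for the estimator over $H_\gamma$, even with $p>d/(d+\tau)$ and confidence level $1-3e^{-\tau}$.*

*Proof.* Let $d=1$. For each $j\ge1$ take $2^{9j}$ intervals of length $2^{-10j}$, with any two intervals at distance at least one. Their total length is one. Let $X$ be uniform on their union, let $A$ be uniform on $[0,1]$ and independent of $X$, and let $R=2-A$. Then $f_{opt}=0$. Take
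$$n=2^{10j},\quad \phi=\gamma=n^{-1/8},\quad\lambda=1/n,\quad\alpha=3,\quad\varepsilon=1,\quad p=1/8,\quad\tau=8 .$$
The right side of (5) is $O(n^{-1/8})$.

Mark an interval of length $1/n$ if it contains exactly one $X_i$ and the corresponding $A_i$ is at least $1/2$. Each of the $n^{9/10}$ such intervals is marked with probability $(1-1/n)^{n-1}/2>1/6$. Hence, with probability at least $1/12$, at least one twelfth of them are marked.

Comparison with zero in (1) gives $\|\hat f_n\|\le n^{9/16}$. Let $X_i$ lie in a marked interval, put $c=A_i-\hat f_n(X_i)$, and suppose that $|c|\ge\phi$. Adding $cK(\cdot,X_i)$ to $\hat f_n$ raises the contribution of observation $i$ to (1) by at least $n^{-7/8}$. It raises the penalty by $2\lambda\{A_i^2-\hat f_n(X_i)^2\}\le2/n$. It changes the other contributions by at most $2\phi^{-2}|c|e^{-1/\gamma^2}=o(1/n)$ in total. For large $n$ this contradicts (1), so $|c|<\phi$.

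By (3), $|\hat f_n'|=O(n^{11/16})$. Thus $\hat f_n\ge1/4$ throughout every marked interval when $n$ is large. It follows that $\mathcal V(f_{opt})-\mathcal V(\hat f_n)\ge n^{-1/10}/48$ with probability at least $1/12>3e^{-8}$, which contradicts (5). $\square$

## B Proof of Theorem 2

Fix $s>0$. The constants $C$, and those implied by $\lesssim$, do not depend on $n,\tau,\lambda,\gamma$ or $\phi$. Since $\mathcal V(f_{opt})-\mathcal V(\hat f_n)\le B$, both (5) and (6) are trivial unless
$$\lambda\le\gamma^d\quad\text{and}\quad\gamma^\alpha\le\phi\le1/2 .$$
We assume these inequalities. They imply $\lambda,\gamma<1$ and $\phi\ge\lambda^{\alpha/d}$.

Let $D=[-\rho,\rho]^d$, where $\rho\ge1$ is a fixed bound for $|X|$ if $X$ is bounded, and $\rho=\phi^{-1/d}$ otherwise. Let $g=f^\circ1_{2D}$. In both cases (C3) gives
$$\rho^d\lesssim\phi^{1-q},\qquad P(X\notin D)\lesssim\phi^2,\qquad\|g\|_2\lesssim1 .$$

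**Step 1: a good rule in $H_\gamma$.** Let
$$f_0=\sum_{j=1}^r(-1)^{j+1}\binom rj\,\psi_{j\gamma}*g .$$
By (3), $\|f_0\|^2\lesssim\gamma^{-d}$. If $\xi\sim N(0,I_d)$ is independent of $X$, then $g(x)-f_0(x)=E\,\Delta^r_{\gamma\xi}g(x)$.

On the event $\{X\in D,\ r\gamma|\xi|\le1\}$, the points $X+j\gamma\xi$, $0\le j\le r$, all lie in $2D$. There $g(X)=f^\circ(X)$ and $\Delta^r_{\gamma\xi}g(X)=(1-2\phi)\Delta^r_{\gamma\xi}f_{opt}(X)$. The complementary event has probability $\lesssim\phi^2+\gamma^\alpha$, by Markov's inequality for $|\xi|^\alpha$. Since $g$, $f^\circ$ and the density of $X$ are bounded, (4) gives
$$E|f_0(X)-f^\circ(X)|\lesssim E\|\Delta^r_{\gamma\xi}f_{opt}\|_{L_1}+\phi^2+\gamma^\alpha\lesssim\phi^2+\gamma^\alpha .$$
By Theorem 1,
$$PZ_{f_0}-2\lambda\|f_0\|^2\ge\mathcal V(f_{opt})-C\big(\lambda/\gamma^d+\gamma^\alpha/\phi+\phi\big). \tag{7}$$

**Step 2: reduction to finitely many rules.** We have $0\le Z_f\le B/\phi$ for every $f$. Comparison with zero in (1) therefore gives $\|\hat f_n\|\le M$, where $M=\{B/(\lambda\phi)\}^{1/2}\ge1$. Let
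$$\mathcal F=\{h+b:\ h\in H_\gamma,\ \|h\|\le M,\ |b|\le M+2\}.$$
If $\hat f_n\notin\mathcal F$, then $|\hat f_n|>2$ everywhere by (3), and so $Z_{\hat f_n}\equiv0$.

Put $\eta=\lambda^{s/(d+1)}$. Since $\phi\ge\lambda^{\alpha/d}$, there is an integer $m$, depending only on $s,d,\alpha$, such that $\eta^m\le\lambda^{1/2}\phi^{7/2}$. Thus $M\eta^m\lesssim\phi^3$.

Divide $D$ into $\lceil2\rho/(\gamma\eta)\rceil^d$ equal cubes, each of side at most $\gamma\eta$. Label each $f\in\mathcal F$ by the integers
$$\Big\lfloor\frac{\gamma^{|\nu|}\,\partial^\nu f(z)}{M\eta^m}\Big\rfloor,\qquad |\nu|<m,\quad z\text{ the center of a cube}.$$
By (3), each integer takes $\lesssim\eta^{-m}$ values. So the number $N$ of labels that occur satisfies
$$\log(N+2)\lesssim\Big(\frac{\rho}{\gamma\eta}\Big)^d\log\frac2\eta\lesssim\frac{\rho^d}{\gamma^{d}\eta^{d+1}}\lesssim\phi^{1-q}\gamma^{-d}\lambda^{-s}. \tag{8}$$
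Choose nonrandom rules $f_1,\dots,f_N\in\mathcal F$, one for each label.

Suppose that $f\in\mathcal F$ has the same label as $f_j$. On each cube, expand $f-f_j$ about the center to degree $m-1$. Every term of the Taylor polynomial is at most $M\eta^m$ in absolute value, because the labels agree. By (3), the remainder is $\lesssim M\gamma^{-m}(\gamma\eta)^m=M\eta^m$. Hence $|f-f_j|\lesssim\phi^3$ on $D$. Since $k$ has Lipschitz constant $\phi^{-2}$,
$$|Z_f-Z_{f_j}|\le C\phi+U,\qquad\text{where } U=(B/\phi)\,1\{X\notin D\}\text{ and }PU\lesssim\phi. \tag{9}$$

**Step 3: one union bound.** For a variable $Y$ with values in $[0,\beta]$ and for $t>0$, Bernstein's inequality gives
$$|P_nY-PY|\le\sqrt{2\beta(PY)\,t/n}+\beta t/n$$
with probability at least $1-2e^{-t}$. The $N+2$ variables $U,Z_{f_0},\dots,Z_{f_N}$ take values in $[0,B/\phi]$, and their means are $\lesssim1$ by (2) and (9). Apply the inequality to each of them with $t=\tau+\log(N+2)$. By (8), $t/(n\phi)\lesssim S^2$, and we may assume $S\le1$, since otherwise (6) is trivial. So, with probability at least $1-2e^{-\tau}$, all $N+2$ deviations are $\lesssim S$.

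On this event, (9) shows that every $f\in\mathcal F$ satisfies
$$|(P_n-P)Z_f|\le\max_j|(P_n-P)Z_{f_j}|+2C\phi+P_nU+PU\lesssim S+\phi .$$
The same bound holds for $\hat f_n$, because either $\hat f_n\in\mathcal F$ or $Z_{\hat f_n}\equiv0$. Theorem 1 and (1) now give
$$\begin{aligned}
\mathcal V(\hat f_n)&\ge P_nZ_{\hat f_n}-C(S+\phi)\\
&\ge P_nZ_{f_0}-2\lambda\|f_0\|^2-C(S+\phi)\\
&\ge PZ_{f_0}-2\lambda\|f_0\|^2-C'(S+\phi).
\end{aligned}$$
Together with (7), this proves (6).

**Step 4: from (6) to (5).** Let $T$ be the factor multiplying $c_1$ in (5). Put $\delta=(1-p)\varepsilon d$ and choose $s=\min\{p,\ \delta/(d+\alpha)\}$. Then
$$\frac{\gamma^{-d}\lambda^{-s}}{n\phi^2}=T^{2-p}\Big(\frac{\lambda}{\gamma^d}\Big)^{p-s}(\gamma^\alpha)^s\,\gamma^{\delta-(d+\alpha)s}\le\max\Big(T,\frac{\lambda}{\gamma^d},\gamma^\alpha\Big)^2,$$
because the first three exponents are nonnegative and sum to two, and the last factor is at most one. Therefore
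$$S\le T+\frac{\lambda}{\gamma^d}+\gamma^\alpha+\frac{\tau^{1/2}}{\phi n^{1/2}} .$$
Substituting this into (6) and using $\phi\le1$ proves (5). $\square$
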